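\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{The Exact Error of Efficient Robust Linear Regression:\\ Algorithms and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with covariates drawn from $\N(0,\Sigma)$ on $\R^d$ and Gaussian noise of variance $\sigma^2$, when an adversary replaces an $\eps$-fraction of the samples. The covariance is only known to satisfy $\kappa^{-1}I\preceq\Sigma\preceq I$. Earlier work bounds the error of efficient algorithms up to constant or logarithmic factors. We identify the error itself.
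\begin{itemize}
\item For any fixed $\gamma>0$ and small $\eps$, we give a polynomial-time algorithm that uses $O(d/\eps^2)$ samples. Its error is within a factor $1+\gamma$ of $2\sqrt{\pi}\,\sigma\eps\sqrt{\ln(1/\eps)}$ if $\Sigma=I$, and of $\sigma\sqrt{\eps(\kappa-1)/(1-\eps\kappa)}$ if $\kappa-1\gg\eps\ln(1/\eps)$ and $\eps\kappa\le 1-\Omega(1)$. One formula covers both ranges and the transition between them.
\item For every $\eps<1/2$, $\kappa\ge1$ and integer $k\ge1$, a two-dimensional variational problem defines a number $B_k(\eps,\kappa)$. With $\tilde O(d^k)$ samples and an arbitrarily small slack in $\eps$, a polynomial-time algorithm attains error $\sigma B_k$ with a list of hypotheses, and $\sigma(B_k+O(\eps)(1+B_k))$ with one hypothesis. Efficient Statistical Query (SQ) algorithms need $d^{k+1-o(1)}$ samples to go below $\sigma B_k$, even with a list. In particular, the constants above are optimal for subquadratic sample size.
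\item Once $\eps$ exceeds $1/(\kappa+1)$ by a constant factor, any bounded error requires $\tilde\Omega(\eps^2d^2)$ samples in the SQ and low-degree models. In these models, this answers a question of Adil, B{\l}asiok, Chen and Sridharan.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

In Gaussian linear regression, a sample is a pair $(X,y)$ such that $X\sim\N(0,\Sigma)$, and $y-\beta\cdot X\sim\N(0,\sigma^2)$ is independent of $X$. The vector $\beta\in\R^d$, the noise level $\sigma\ge0$ and the matrix $\Sigma$ are unknown. The algorithm is given a number $\kappa\ge1$ with
\[
\kappa^{-1}I\preceq\Sigma\preceq I .
\]
The error of a hypothesis $b$ is $\err(b)=\|b-\beta\|_\Sigma$, where $\|u\|_\Sigma^2=u^T\Sigma u$. For $\kappa=1$ the covariance is the identity and this is the $\ell_2$-error.

\begin{definition}\label{def:adv}
A sample of size $n$ is \emph{$\eps$-corrupted} if it arises from $n$ independent samples by changing at most $\eps n$ of them. The changes may depend on all the samples.
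\end{definition}

Without computational constraints, $O(d/\eps^2)$ samples give the optimal error $\Theta(\sigma\eps)$ for small $\eps$ and every $\Sigma$~\cite{Gao20}. The main theorem of Diakonikolas, Kong and Stewart~\cite{DKS19} is an efficient algorithm for $\kappa=1$ with $\tilde O(d/\eps^2)$ samples and error $O(\sigma\eps\log(1/\eps))$. For $\kappa=2$, they also prove that efficient SQ algorithms need about $d^2/e^{O(1/\eps)}$ samples to reach error $o(\sigma\sqrt\eps)$. Later algorithms with sample size nearly linear in $d$ achieve $O(\sigma\eps\sqrt{\log(1/\eps)})$ for $\kappa=1$~\cite{PJL20}, and $O(\sigma\sqrt{\eps\kappa})$ when $\eps\kappa$ is below a small constant~\cite{ABCS26}.

The best efficient error therefore depends on $\eps$, on $\kappa$ and on the sample size. Our goal is to find this function.

\subsection{Our Results and Techniques}

\subsubsection{Robust Learning Algorithms}

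Our first algorithm is for small $\eps$ and has an explicit error. Let $\psi_\theta(z)=\max\{-1,\min\{1,z/\theta\}\}$ be Huber's score function, with $\psi_0=\mathrm{sign}$. For $Z\sim\N(0,1)$, put $\mu_1(\theta)=\E[Z\psi_\theta(Z)]$ and $\mu_2(\theta)=\E[\psi_\theta(Z)^2]$. Let $L=2\ln(1/\eps)$ and define
\begin{equation}\label{eq:R}
\Psi(x)=\min_{\theta\ge0}\frac{1+\sqrt{1+x\mu_2(\theta)}}{\mu_1(\theta)},
\qquad
R(\eps,\kappa)=\eps\sqrt{\kappa L}\;\Psi\Big(\frac{1-1/\kappa}{\eps L}\Big).
\end{equation}
The function $\Psi$ is increasing and $\Psi(0)=\sqrt{2\pi}$. Since $\mu_2/\mu_1^2$ is at least $1$ and tends to $1$ as $\theta\to\infty$, we have $\Psi(x)\ge\sqrt x$, and $\Psi(x)\sim\sqrt x$ as $x\to\infty$. Hence
\[
R(\eps,1)=2\sqrt\pi\,\eps\sqrt{\ln(1/\eps)},
\qquad
R(\eps,\kappa)\sim\sqrt{\eps(\kappa-1)}\quad\text{if }\eps\to0\text{ and }\frac{\kappa-1}{\eps L}\to\infty .
\]

\begin{theorem}[Basic Algorithm]\label{thm:basic}
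For every $\gamma\in(0,1]$ there are $\eps_0,C>0$ with the following property. Let $\eps<\eps_0$ and $\bar\rho=(1+\gamma)R(\eps,\kappa)<1$. Given an $\eps$-corrupted sample of size $n\ge C(d+\log(1/\tau))/\eps^2$, an algorithm running in time $Cn^{O(1)}$ returns $\widehat\beta$ such that, with probability at least $1-\tau$,
\[
\err(\widehat\beta)\le\frac{\sigma\bar\rho}{\sqrt{1-\bar\rho^2}} .
\]
\end{theorem}

Our main algorithm covers every corruption rate and every polynomial sample size. Its error is given by the following quantity, which does not involve $d$.

\begin{definition}\label{def:curve}
For $\rho\in[0,1]$, let $P_\rho$ be the law of a jointly Gaussian pair $(T,Z)$ of standard normals with correlation $\rho$. Let $\M_{k,\kappa}$ be the set of laws of pairs $(T,Z)$ such that, for some $\lambda\in[1/\kappa,\kappa]$ and almost surely, the conditional moments of $T$ given $Z$ of orders $1,\dots,2k-1$ equal those of $\N(0,\lambda)$, and the one of order $2k$ is at most that of $\N(0,\lambda)$. Put
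\begin{gather*}
\Phi_{k,\kappa}(\rho)=\inf_{Q\in\M_{k,\kappa}}\dtv(P_\rho,Q),\qquad
\rho_k(\eps,\kappa)=\sup\{\rho\in[0,1]:\Phi_{k,\kappa}(\rho)<\eps\},\\
B_k(\eps,\kappa)=\frac{\rho_k(\eps,\kappa)}{\sqrt{1-\rho_k(\eps,\kappa)^2}}\in(0,\infty].
\end{gather*}
\end{definition}

\begin{theorem}[Main Algorithm]\label{thm:main}
Let $k\ge1$, $\gamma\in(0,1]$ and $\eps'=(1+\gamma)\eps<1/2$, and suppose that $B=B_k(\eps',\kappa)$ is finite. Consider an $\eps$-corrupted sample of size
\[
n\ge C\,\frac{d+\log(1/\tau)}{\eps^2}\quad\text{if }k=1,
\qquad
n\ge C\,d^k\log^{k+1}(2d/\tau)\quad\text{if }k\ge2 .
\]
An algorithm running in time $Cn^{O(1)}$ returns, with probability at least $1-\tau$,
\begin{itemize}
\item[(i)] a list of vectors, one of which has error at most $\sigma B$; and
\item[(ii)] a single vector of error at most $\sigma\big(B+(\Gamma-1)(1+B)\big)$, where $\Gamma=\tan^4(\frac\pi4+\frac{\pi\eps'}2)$.
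\end{itemize}
For $k=1$, the constant $C$ depends only on $\gamma$. For $k\ge2$, it also depends on $k$, $\eps$ and $\kappa$.
\end{theorem}

Note that $\Gamma=1+O(\eps)$ when $\eps'$ is bounded away from $1/2$. For bounded $B$, the extra term in (ii) then has the order of the information-theoretic error. The next result evaluates the curves for small $\eps$. It shows that the extra term is of lower order there.

\begin{proposition}\label{prop:asym}
As $\eps\to0$, the following hold.
\begin{itemize}
\item[(i)] $\rho_1(\eps,\kappa)=\min\{1,(1+o(1))R(\eps,\kappa)\}$, uniformly in $\kappa\ge1$.
\item[(ii)] For fixed $k$, we have $B_k(\eps,1)=(1+o(1))\,\eps\sqrt{\pi\ln(1/\eps)}/M_k$. Here $M_k$ is the maximum of $q'(0)$ over the polynomials $q$ of degree at most $2k$ with $q\ge0$ on $\R$ and $q\le1$ on $[-1,1]$. Moreover, $M_1=1/2$ and $k-\pi/4\le M_k\le k-1/2$.
\end{itemize}
\end{proposition}

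\paragraph{Intuition behind the Algorithms.}
Fix a hypothesis $b$. Let $Z$ be the standardized residual $y-b\cdot X$, and let $T$ be the standardized projection $(\beta-b)\cdot X$. On clean data $(T,Z)\sim P_\rho$, where $\rho/\sqrt{1-\rho^2}=\err(b)/\sigma$. To improve $b$, it is enough to find a direction correlated with $\beta-b$.

The basic algorithm estimates $\E[ZX]$ by a weighted average of $\psi_\theta(Z)X$. The usual filter may discard as many clean points as outliers, and this loses a constant factor. We filter only on the norm of a projection onto many directions at once, which discards almost no clean points. In the few directions left uncontrolled we use medians and signs, at a cost of $O(\eps)=o(\eps\sqrt L)$.

The main algorithm sorts the points into groups by residual. After filtering, the first $2k$ moments of every group look Gaussian outside a subspace $W$ of constant dimension. Suppose that $\beta-b$ is almost orthogonal to $W$. Then the adversary has turned $P_\rho$ into an approximate member of $\M_{k,\kappa}$, which costs $\Phi_{k,\kappa}(\rho)$. If this exceeds the budget, some basis vector of $W$ must be a useful direction. We try all of them, to constant depth, and choose among the results by a tournament.

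\subsubsection{Statistical Query Lower Bounds}

An SQ algorithm sees the input distribution only through approximate expectations of bounded functions. The accuracy of these queries plays the role of the sample size. In this model the curves $B_k$ cannot be improved. Section~\ref{sec:sq} gives formal statements, which also cover low-degree polynomial tests.

\begin{theorem}[SQ lower bounds, informal]\label{thm:informal}
Consider SQ algorithms that make polynomially many queries and output polynomially many hypotheses.
\begin{itemize}
\item[(i)] For fixed $k,\eps,\kappa$ and $B<B_k(\eps,\kappa)$, error below $\sigma B$ requires $\tilde\Omega(d^{k+1})$ samples.
\item[(ii)] Fix $\gamma\in(0,1)$. Let $\eps<1/2$ and $\kappa>1$ be arbitrary functions of $d$ with $\eps^2d\ge\log^2d$, and put $\eps''=(1-\gamma)\eps$. Error below
\[
(1-o(1))\,\sigma\sqrt{\frac{\eps''(\kappa-1)}{1-\eps''(\kappa+1)}}
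\]
requires $\tilde\Omega(\eps^2d^2)$ samples, even if the adversary only adds points. If $\eps''(\kappa+1)\ge1$, the same holds for any finite multiple of $\sigma$.
\end{itemize}
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:informal}(i), the best efficient error is a step function of the sample exponent: it equals $\sigma B_k$ between $d^k$ and $d^{k+1}$ samples. Since $B_k$ is monotone in $\eps$, the two bounds for lists meet as $\gamma\to0$ for all but countably many $\eps$. For a single hypothesis they differ by the extra term in Theorem~\ref{thm:main}(ii), which we do not know how to remove. The steps occur at integers because, once $2k$ conditional moments are matched, one more can be matched at arbitrarily small cost.

\subsection{Comparison to Prior Work}

For $\kappa=1$, the best previous efficient error under Definition~\ref{def:adv} is the bound $O(\sigma\eps\sqrt{\log(1/\eps)})$ of Pensia, Jog and Loh~\cite{PJL20}, who apply Huber regression after filtering the covariates. It holds for sufficiently small $\eps$, with an unspecified constant. Our lower bound shows that efficient SQ algorithms cannot improve its order. We obtain the optimal leading constant for every polynomial sample size, and the error curve for every $\eps$. If the adversary only adds points, error $O(\sigma\eps)$ is possible for $\kappa=1$~\cite{DKPP23}.

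For $\kappa>1$, the closest work is by Adil, B{\l}asiok, Chen and Sridharan~\cite{ABCS26}, which builds on~\cite{CAT20,JLST21}. There are three differences.
(1) Their algorithm has error $O(\sigma\sqrt{\eps\kappa})$ with $\tilde O(d/\eps^4)$ samples when $\eps\kappa$ is small. Ours uses $O(d/\eps^2)$ samples, has the optimal constant, improves as $\kappa\to1$, and works up to $\eps\kappa=1-\gamma$ for any fixed $\gamma$ and small $\eps$. On the other hand, theirs is faster and allows non-Gaussian noise.
(2) Their SQ bound, like that of~\cite{DKS19}, loses a factor $e^{O(1/\eps)}$ and so is informative only for $\eps=\Omega(1/\log d)$. Ours is polynomial in $\eps$.
(3) For large $\eps\kappa$ they prove a low-degree bound of $\tilde\Omega(\min\{d\eps^2\kappa^2,\eps^2d^2\})$ samples, and ask whether an efficient algorithm matches it for $\kappa\le\sqrt d$. We raise the bound to $\tilde\Omega(\eps^2d^2)$. Up to an arbitrarily small power of $d$, that many samples already suffice for efficient robust covariance estimation~\cite{DHPT25}.

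We use several known ideas. The filter is from~\cite{DKK16}. Filtering along many directions, while treating a few others separately, is from~\cite{DKK18,DKPP23}. Descent with robustly estimated gradients appears in~\cite{PSBR20,DKK19}, and tournaments for regression in~\cite{LM20}. Moments conditioned on the label are used to find relevant directions in~\cite{DKPP23,DIKZ25,DIKR25}. Our hard instances have the hidden-direction form of~\cite{DKS17}, with moments matched conditionally on the label as in~\cite{DKS19}. Matching moments by a perturbation on an interval of length about $\sqrt{\log(1/\eps)}$ is also from~\cite{DKS17}. We bound SQ and low-degree complexity through moments of pairwise correlations, following~\cite{FGR17,BBH21}.

\subsection{Structure of this Paper}

Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:sq} the lower bounds. Both sections derive the theorems from intermediate statements, which are proved in the appendix.

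\section{Robust Algorithms for Linear Regression}\label{sec:alg}

\subsection{Notation}

The clean sample is $S=\{(X_i,y_i)\}_{i\le n}$ and the observed points are $(X_i',y_i')$. The set of unchanged indices is $\G$. We write $\E_S$ and $\Pr_S$ for averages over $S$, and $\E$ and $\Pr$ for the population. For a hypothesis $b$, let
\[
s(b)=\sqrt{\sigma^2+\err(b)^2},\qquad \rho(b)=\err(b)/s(b),
\]
with $0/0=0$. For $\rho_0<1$, the condition $\rho(b)\le\rho_0$ is equivalent to $\err(b)\le\sigma\rho_0/\sqrt{1-\rho_0^2}$.

The letter $G$ denotes a fresh standard normal variable, and $\Pi_V$ is the orthogonal projection onto $V$. The orthonormal Hermite polynomials are $h_j$. The symmetric Hermite tensors $H_j$ are defined by
\[
e^{u\cdot x-\|u\|_2^2/2}=\sum_{j\ge0}\langle H_j(x),u^{\otimes j}\rangle/\sqrt{j!}.
\]
Thus $\langle H_j(x),u^{\otimes j}\rangle=h_j(u\cdot x)$ for unit $u$, and $\E_{\N(0,I)}\langle A,H_j\rangle^2\le\|A\|_F^2$, with equality for symmetric $A$. We use Gaussian hypercontractivity: $\|P\|_q\le(q-1)^{m/2}\|P\|_2$ for $q\ge2$ and polynomials $P$ of degree at most $m$.

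Running times count arithmetic operations. Spectral decompositions and one-dimensional numerical computations are treated as exact. The running times do not depend on $\beta$ or $\sigma$.

\subsection{Common Ingredients}

Both algorithms are correct under a deterministic condition on $S$. They may therefore reuse the sample freely.

\begin{definition}\label{def:reg}
Let $K\ge2$. Let $\mathcal F$ consist of all polynomials of degree at most $4$ in any $K$ linear forms of $(X,y)$. If $k\ge2$, let $\mathcal F$ also contain all polynomials of degree at most $k$ in $X$, and all functions $\sum_{l\le K}\langle a_l\otimes b_l,H_j(AX)\rangle$, where $j\le2k$, $A\in\R^{d\times d}$, and $a_l,b_l$ are tensors of orders $\lceil j/2\rceil,\lfloor j/2\rfloor$. An event is \emph{simple} if it is a Boolean combination of at most $20$ inequalities $f>t$ with $f\in\mathcal F$ and $t\in\R$. The sample $S$ is \emph{$(k,K,\delta)$-regular} if
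\begin{itemize}
\item[(i)] $|\Pr_S[\mathcal E]-\Pr[\mathcal E]|\le\delta$ for every simple event $\mathcal E$; and
\item[(ii)] $|\E_SP^2-\E P^2|\le\delta\,\E P^2$ for every polynomial $P(X,y)$ of degree at most $k$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:reg}
The sample $S$ is $(k,K,\delta)$-regular with probability at least $1-\tau$, provided that $n\ge C_K(d+\log(1/\tau))/\delta^2$ if $k=1$, and $n\ge C_{k,K,\delta}\,d^k\log^{k+1}(2d/\tau)$ if $k\ge2$.
\end{proposition}

Throughout the analysis of the algorithms we assume that $(1+\gamma)\eps<1/2$ and $\delta\le\gamma\eps/2$. The filter is used in the following form.

\begin{lemma}\label{lem:filter}
Let $\zeta>0$ and $0<\omega\le1/2$. Suppose that a rule assigns to each $w\in[0,1]^n$ a score function $f_w\ge0$ with $\E_Sf_w(X)\le\omega\zeta$. With at most $n+1$ uses of the rule, one can compute $w\in[0,1]^n$ such that
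\[
\frac1n\sum_iw_if_w(X_i')\le\zeta
\qquad\text{and}\qquad
\frac1n\sum_{i\in\G}(1-w_i)\le2\omega\eps .
\]
\end{lemma}
\begin{proof}
Start with $w\equiv1$. While the first inequality fails, multiply each positive $w_i$ by $1-f_w(X_i')/\max_{l:w_l>0}f_w(X_l')$. Each pass sets a new weight to zero. In each pass, at most an $\omega$-fraction of the removed weight comes from $\G$. At most $\eps n$ weight is ever removed outside $\G$, so $\G$ loses at most $\frac{\omega}{1-\omega}\eps n$.
\end{proof}

Next we reduce estimation to finding useful directions.

\begin{definition}
A \emph{$(\rho_0,D,\nu_0)$-finder} is a procedure that maps each $b\in\R^d$ to at most $D$ unit vectors. If $\rho(b)>\rho_0$, one of these vectors $u$ must satisfy $u\cdot(\beta-b)\ge\nu_0s(b)$.
\end{definition}

\begin{proposition}\label{prop:descent}
Let $S$ be regular, $\rho_0\in[\eps,1)$ and $B_0=\rho_0/\sqrt{1-\rho_0^2}$. Given a $(\rho_0,D,\nu_0)$-finder, one can compute a list containing a vector of error at most $\sigma B_0$, and a single vector of error at most $\sigma(B_0+(\Gamma-1)(1+B_0))$. The number of operations and calls to the finder is $\mathrm{poly}(n,d,1/\eps,m)\,D^m$, where $m=O_\gamma(\kappa\nu_0^{-2}\log2\kappa)$.
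\end{proposition}

Propositions~\ref{prop:reg} and~\ref{prop:descent} are proved in Appendices~\ref{app:reg} and~\ref{app:descent}.

\subsection{Basic Robust Linear Regression Algorithm}

The \emph{robust scale} of a linear form in $(X,y)$ is the median of its absolute values on the observed points, divided by the median of $|G|$. Let $\eta=\gamma/32$ and $K=\lceil4/\eta\rceil$. Let $\theta$ attain the minimum in~\eqref{eq:R} for $x=(1-1/\kappa)/(\eps L)$.

\medskip\noindent\textbf{Algorithm 1} (input: a hypothesis $b$).
\begin{enumerate}
\item Let $r_i=y_i'-b\cdot X_i'$, and let $\hat s$ be the robust scale of $y-b\cdot X$. If $\hat s=0$, return nothing. Put $\psi_i=\psi_\theta(r_i/\hat s)$.
\item For weights $w$, let $V$ be the span of $K$ top eigenvectors of $\sum_iw_i\psi_i^2X_i'X_i'^T$, and let $f_w(X)=(\|\Pi_VX\|_2^2/K-\eta L)_+$. Run the filter with $\zeta=\eta\eps L$, and keep the final $w$ and $V$. If $d\le K$, take $w\equiv1$ and $V=\R^d$ instead.
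\item For each $v$ in an orthonormal basis of $V$, let $\hat s_v$ be the robust scale of $v\cdot X$. Let $\hat p_v$ be the fraction of indices with $(v\cdot X_i')r_i>0$.
\item Return the direction of the following vector, if it is nonzero:
\[
\hat g=\frac{1}{n\mu_1(\theta)}\sum_iw_i\psi_i\,\Pi_{V^\perp}X_i'+\sum_v\hat s_v\sin\big(\pi(\hat p_v-\tfrac12)\big)\,v .
\]
\end{enumerate}

\begin{proposition}\label{prop:basic}
Let $\eps$ be sufficiently small in terms of $\gamma$, and suppose that $\rho_0=(1+\gamma/4)R(\eps,\kappa)<1$. If $S$ is $(1,K,\eta\eps/2)$-regular, then Algorithm 1 is a $(\rho_0,1,\eta\eps^2/2)$-finder.
\end{proposition}

The proof is in Appendix~\ref{app:basic}.

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Combine Propositions~\ref{prop:reg}, \ref{prop:descent} and~\ref{prop:basic}. Since $\sqrt{\eps(\kappa-1)}\le R<1$, we have $\kappa\le1+1/\eps$. As $D=1$, the running time is polynomial. The error is $\sigma(B_0+O(\eps)(1+B_0))$. Because $B_0\ge\eps\sqrt L$, this is at most $(1+\gamma/2)\sigma B_0$ for small $\eps$. Finally, $\bar\rho\ge(1+\gamma/2)\rho_0$ gives $(1+\gamma/2)B_0\le\bar\rho/\sqrt{1-\bar\rho^2}$.
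\end{proof}

\subsection{Main Algorithm: Attaining the Exact Error Curve}

The next statement says that any subset of the data can be given Gaussian moments outside a subspace of constant dimension, at almost no loss of clean points.

\begin{proposition}\label{prop:cert}
Let $\nu\in(0,1/2]$. There are $K,\delta,D_0$, depending only on $\nu$ if $k=1$ and on $\nu,k,\eps,\kappa$ otherwise, such that the following holds when $S$ is $(k,K,\delta)$-regular. In polynomial time one can compute a matrix $\kappa^{-1}I\preceq\widehat\Sigma\preceq I$ and then, for any given $\mathcal I\subseteq[n]$, weights $w\in[0,1]^n$ and a subspace $V$ of dimension at most $D_0$ such that:
\begin{itemize}
\item[(i)] $\frac1n\sum_{i\in\G}(1-w_i)\le\nu$.
\item[(ii)] For every $u\perp V$ with $\|u\|_{\widehat\Sigma}=1$, the number $\frac1n\sum_{i\in\mathcal I}w_ih_j(u\cdot X_i')$ lies in $[-\nu,\nu]$ for $1\le j<2k$, and is at most $\nu$ for $j=2k$.
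\end{itemize}
\end{proposition}

\noindent\textbf{Algorithm 2} (input: a hypothesis $b$; parameters $J$ and $\nu$).
\begin{enumerate}
\item Sort the indices by $y_i'-b\cdot X_i'$. Split them into $J$ consecutive groups with sizes between $n/(2J)$ and $2n/J$.
\item Apply Proposition~\ref{prop:cert} to each group. Let $W$ be the sum of the $J$ subspaces.
\item Return the vectors of an orthonormal basis of $W$ and their negatives.
\end{enumerate}

\begin{proposition}\label{prop:main}
There are $J,\nu,K,\delta,D,\nu_0$, independent of $d$ and $n$, such that Algorithm 2 is a $(\rho_k(\eps',\kappa),D,\nu_0)$-finder whenever $n\ge J$ and $S$ is $(k,K,\delta)$-regular. For $k=1$, these constants depend only on a lower bound for $\gamma\eps$ and an upper bound for $\kappa$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
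By Lemma~\ref{lem:stable}(a), $\rho_k(\eps',\kappa)\ge\eps$. So Propositions~\ref{prop:reg}, \ref{prop:descent} and~\ref{prop:main} give the theorem with $C=C(k,\eps,\kappa,\gamma)$. It remains to remove the dependence on $\eps$ and $\kappa$ when $k=1$.

Since $B$ is finite, $\Phi_{1,\kappa}(1)\ge\eps'$. Inequality~\eqref{eq:add} in Appendix~\ref{app:asym} then gives $\kappa\le1+1/\eps$. Hence, for $\eps\ge\eps_0(\gamma)$, all constants are bounded in terms of $\gamma$.

For $\eps<\eps_0(\gamma)$, Proposition~\ref{prop:asym}(i) and~\eqref{eq:scale} give
\[
1>\rho_1(\eps',\kappa)\ge(1-o(1))\sqrt{1+\gamma}\,R(\eps,\kappa)\ge(1+\gamma/4)R(\eps,\kappa).
\]
Thus Algorithm 1 is a $(\rho_1(\eps',\kappa),1,\eta\eps^2/2)$-finder, and we use it in place of Algorithm 2.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

The oracle $\mathrm{VSTAT}(N)$ for a distribution $Q$ receives a function $\phi$ with values in $[0,1]$. It returns $a=\E_Q\phi$ up to an error of $\max\{1/N,\sqrt{a(1-a)/N}\}$, which is the accuracy given by $N$ samples~\cite{FGR17}.

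\begin{definition}\label{def:hard}
Let $P_v$ be regression models indexed by unit vectors $v\in\R^d$, with $\kappa^{-1}I\preceq\Sigma\preceq I$ and a common $\sigma>0$. Let $Q_v$ be distributions on $\R^d\times\R$. This family is \emph{$(p,N)$-hard for error $B$} if the following hold for uniformly random $v$.
\begin{itemize}
\item[(i)] There is a $\mathrm{VSTAT}(N)$ oracle for $Q_v$ with this property. For every algorithm that makes at most $2^p$ queries and outputs at most $2^p$ vectors, with probability at least $3/4$ all its outputs have error at least $\sigma B$ in the model $P_v$.
\item[(ii)] There is a law $Q_0$ under which $X$ and $y$ are independent, with this property. For $n\le N$, every polynomial $f\in L^2(Q_0^n)$ of degree at most $p$ satisfies $|\E_v\E_{Q_v^n}f-\E_{Q_0^n}f|^2\le\mathrm{Var}_{Q_0^n}(f)/p$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:sq1}
Let $0<B<B_k(\eps,\kappa)$. There is $c=c(k,\eps,\kappa,B)>0$ such that, for every even $p$ with $4\le p\le cd$, some family with $\dtv(P_v,Q_v)\le\eps-c$ is $(p,c(d/p)^{k+1})$-hard for error $B$.
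\end{theorem}

By coupling, $n$ samples from such a $Q_v$ form an $\eps$-corrupted sample from $P_v$, except with probability $e^{-\Omega(n)}$.

\begin{theorem}\label{thm:sq2}
Let $\gamma\in(0,1)$, $\eps<1/2$, $\kappa>1$ and $\eps''=(1-\gamma)\eps$. Let $B>0$ satisfy
\[
B^2\big(1-\eps''(\kappa+1)\big)\le\eps''(\kappa-1).
\]
For every even $p$ with $4\le p\le\eps^2d$, some family with $Q_v\ge(1-\eps)P_v$ is $(p,c_\gamma\eps^2d^2/p^2)$-hard for error $B\sqrt{1-4p/d}$. The constant $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

The condition $Q_v\ge(1-\eps)P_v$ is Huber's contamination model. Theorem~\ref{thm:informal} follows by taking $p\approx\log^2d$.

Both theorems use one construction. Fix $\rho\in(0,1)$ and $\lambda\in[1/\kappa,\kappa]$, and let $\lambda_0=\min\{1,\lambda\}$. We \emph{embed} a random pair $(t,Z)$ along $v$ by setting
\[
X=\sqrt{\lambda_0}\,(tv+G_\perp),\qquad y=Z,
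\]
where $G_\perp\sim\N(0,I-vv^T)$ is independent of the pair. Let $P_v$ be the embedding of $(T/\sqrt\lambda,Z)$ for $(T,Z)\sim P_\rho$. This is a regression model with $\beta$ parallel to $v$, $\|\beta\|_\Sigma=\rho$ and $\sigma^2=1-\rho^2$. The eigenvalues $\lambda_0$ and $\lambda_0/\lambda$ of its covariance lie in $[1/\kappa,1]$.

Given any pair $(U,Z)$ and $s\in(0,1)$, let $Q_v$ be the embedding of $(\sqrt{1-s^2}\,U+sG,Z)$. Define
\[
\chi(\alpha)=\sum_{j\ge1}(1-s^2)^j\,\E\big[\E[h_j(U)\mid Z]^2\big]\,\alpha^j .
\]
Let $\|\chi\|_j$ be the $L^j$-norm of $\chi(v\cdot v')$ for independent uniform unit vectors $v,v'$.

\begin{lemma}\label{lem:generic}
Let $p$ be even with $4\le p\le\lambda_0d/4$. Suppose that $\chi(1)<\infty$ and that $\|\chi\|_j\le\Lambda(j/d)^{k+1}$ for $j=1,\dots,p$. Then the family is $(p,(d/p)^{k+1}/(32\Lambda))$-hard for error $\frac{\rho}{\sqrt{1-\rho^2}}\sqrt{1-\frac{4p}{\lambda_0d}}$.
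\end{lemma}

\begin{lemma}\label{lem:huber}
Let $\gamma\in(0,1)$, $\eps<1/2$, $d\ge16$ and $a^2\le(1-\gamma)\eps/(1-\eps)$. There is a pair $(U,Z)$ whose law is at least $1-\eps$ times the law of $(aG,G)$, and which has the following property. For every $s\in(0,1)$, we have $\chi(1)<\infty$ and $\|\chi\|_j\le C_\gamma\eps^{-2}(j/d)^2$ for $1\le j\le\eps^2d$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:sq}. We also use Mehler's formula:
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}\alpha^jh_j(x)^2=(1-\alpha^2)^{-1/2}\exp\Big(\frac{\alpha x^2}{1+\alpha}\Big),\qquad0\le\alpha<1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sq1}]
As $\Phi_{k,\kappa}$ is nondecreasing (Lemma~\ref{lem:stable}), there is $\rho<1$ with $\rho/\sqrt{1-\rho^2}>B$ and $\Phi_{k,\kappa}(\rho)<\eps$. Take a law in $\M_{k,\kappa}$, with parameter $\lambda$, at distance less than $\eps$ from $P_\rho$. Divide its first coordinate by $\sqrt\lambda$ and apply Lemma~\ref{lem:correct} with small $\eta$. This gives a pair $(U,Z)$ with $U$ bounded and $\E[h_j(U)\mid Z]=0$ for $1\le j\le2k+1$. Its law is at distance less than $\eps$ from that of the Gaussian pair $(T/\sqrt\lambda,Z)$.

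That Gaussian pair is nondegenerate, so the map $t\mapsto\sqrt{1-s^2}\,t+sG$ moves its law by $o(1)$ in total variation as $s\to0$. Hence $\dtv(P_v,Q_v)\le\eps-c$ for some fixed $s>0$.

By~\eqref{eq:mehler}, $\chi(1)<\infty$. Also $|\chi(\alpha)|\le\chi(1)\alpha^{2k+2}$ for $|\alpha|\le1$. Since $\E(v\cdot v')^{2m}\le(2m/d)^m$, Lemma~\ref{lem:generic} applies with $\Lambda=(2k+2)^{k+1}\chi(1)$. The error it gives exceeds $B$ if $p\le cd$ and $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq2}]
Take $\lambda=\kappa$, $\rho^2=B^2/(1+B^2)$, $s^2=(1-\rho^2)/\kappa$, and $a>0$ with
\[
a^2=\frac{\rho^2}{\kappa(1-s^2)}=\frac{B^2}{\kappa-1+\kappa B^2}.
\]
For $(T,Z)\sim P_\rho$, the pair $(T/\sqrt\kappa,Z)$ has the law of $(\sqrt{1-s^2}\,aZ+sG,Z)$. The assumption on $B$ says that $a^2\le\eps''/(1-\eps'')$, which is at most $(1-\gamma)\eps/(1-\eps)$. The pair from Lemma~\ref{lem:huber} therefore gives $Q_v\ge(1-\eps)P_v$. Now apply Lemma~\ref{lem:generic} with $k=1$ and $\Lambda=C_\gamma\eps^{-2}$.
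\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:reg}: Deterministic Regularity Conditions}\label{app:reg}

Consider a class of sets defined by a Boolean formula in $m$ polynomial inequalities of degree at most $r$ with $N$ real parameters. Its VC dimension is at most $2N\log_2(8erm)$~\cite{GJ95}. The simple events form a bounded number of such classes, each with $N=O_{k,K}(d^k)$, $r=O(k)$ and $m\le20$. By the VC inequality~\cite{Ver18}, their largest deviation is $O_{k,K}(\sqrt{(d^k+\log(2/\tau))/n})$ with probability at least $1-\tau/2$. This gives condition (i).

Write $(X,y)$ as a linear image of a standard Gaussian in $\R^{d+1}$. Let $\varphi$ be the vector of its $N\le(d+2)^k$ orthonormal Hermite polynomials of degree at most $k$. Condition (ii) follows from $\|\E_S\varphi\varphi^T-I\|_2\le\delta$. For $k=1$, this is the standard covariance bound for sub-Gaussian vectors~\cite{Ver18}.

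For $k\ge2$, hypercontractivity gives $\|\varphi\|_2^2\le C_kN\log^k(2n/\tau)$ except with probability $\tau/(4n)$. Replacing $\varphi$ by $0$ on the exceptional event changes no sample, except with probability $\tau/4$. By Cauchy--Schwarz and hypercontractivity, it changes $\E\varphi\varphi^T$ by at most $3^k/\sqrt n$ in operator norm. The matrix Bernstein inequality~\cite{Ver18} now gives the claim once $n\ge C_k\delta^{-2}N\log^k(2n/\tau)\log(8N/\tau)$. This holds under our assumption on $n$. \qed

\medskip
We record the consequences of regularity that we use. Put $\bar\eps=\eps+\delta$. Our standing assumptions give $\bar\eps\le\eps'$ and $\bar\eps\le1/2-\gamma/8$.

\begin{lemma}\label{lem:conseq}
Let $S$ be $(k,K,\delta)$-regular.
\begin{itemize}
\item[(a)] The fraction of observed points in a simple event is within $\bar\eps$ of its probability. The robust scale of a linear form with standard deviation $s$ lies in $[s/C_\gamma,C_\gamma s]$. It equals $(1+O(\eps))s$ if $\eps\le1/4$.
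\item[(b)] If $f$ has values in an interval of length $M$ and all events $\{f>t\}$ are simple, then $|\E_Sf-\E f|\le M\delta$.
\item[(c)] Let $Y=\|\Pi_VX\|_2^2/\dim V$ with $1\le\dim V\le K$, or let $Y=P(X)^2$ with $\deg P\le k$ and $\E P^2=1$. Then $\E_S(Y-M)_+\le\E(Y-M)_++(1+M)\delta$ for all $M>0$.
\item[(d)] Every clean point has $\|X_i\|_2\le\sqrt{2nd}$ and $|y_i-\beta\cdot X_i|\le\sqrt{2n}\,\sigma$. For every $u$, we have $\frac1n\sum_{i\in\G}(u\cdot X_i)^2\ge\|u\|_\Sigma^2/40$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim of (a) is immediate. It places the observed median between the population quantiles of levels $1/2\pm\bar\eps$, which gives the rest of (a). For (b), integrate over $t$. For (c), write $(Y-M)_+=Y-\min\{Y,M\}$, note that $\E Y\le1$, and use condition (ii) and part (b). The first two bounds of (d) follow from condition (ii). For the last, $\Pr[|G|\ge1/2]>0.6$, so at least $n/10$ indices in $\G$ have $|u\cdot X_i|\ge\|u\|_\Sigma/2$.
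\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

Call $b$ \emph{good} if $\err(b)\le\sigma B_0$. A vector that is not good has $\rho(b)>\rho_0$ and $\err(b)>\eps\sigma$. We use Sheppard's formula: centered jointly Gaussian variables with correlation $\varrho$ have a positive product with probability $1/2+\arcsin(\varrho)/\pi$.

\paragraph{Selection.}
Let $\bar\Gamma=\big(\frac{1+\sin\pi\bar\eps}{1-\sin\pi\bar\eps}\big)^2=\tan^4(\frac\pi4+\frac{\pi\bar\eps}2)$. Then $\bar\Gamma\le\Gamma$ and $\bar\Gamma=1+O_\gamma(\eps)$. We show how to choose from any list a vector $\hat b$ with
\begin{equation}\label{eq:select}
\sigma+\err(\hat b)\le\bar\Gamma\,(\sigma+e^*),
\end{equation}
where $e^*$ is the smallest error in the list.

Say that $b$ \emph{beats} $b'$ if $|y_i'-b\cdot X_i'|\le|y_i'-b'\cdot X_i'|$ for at least half of the indices. Suppose that $b$ beats $b'$ although $e=\err(b)>e'=\err(b')$. Consider the difference and the sum of the two population residuals. Their covariance is $e^2-e'^2>0$. Their standard deviations are at most $e+e'$ and $2\sigma+e+e'$. By Lemma~\ref{lem:conseq}(a), their product is nonpositive with probability at least $1/2-\bar\eps$, so their correlation is at most $\sin\pi\bar\eps$. Hence $e-e'\le(2\sigma+e+e')\sin\pi\bar\eps$, that is, $\sigma+e\le\bar\Gamma^{1/2}(\sigma+e')$. This inequality is trivial if $e\le e'$.

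Orient each pair of the list from a vector that beats the other. In a tournament, a vertex of maximum out-degree reaches every vertex in at most two steps. Such a vertex satisfies~\eqref{eq:select}.

\paragraph{One round.}
Let $\hat s$ be the robust scale of $y-b\cdot X$, and let $t=\nu_0\hat s/C_\gamma$, with $C_\gamma$ from Lemma~\ref{lem:conseq}(a). Then $\nu_0s(b)/C_\gamma^2\le t\le\nu_0s(b)$. The \emph{children} of $b$ are the vectors $b+tu$, where $u$ is returned by the finder. If $b$ is not good, some child $b'$ satisfies
\[
\|\beta-b'\|_2^2\le\|\beta-b\|_2^2-t\nu_0s(b)\le\Big(1-\frac{\nu_0^2}{C_\gamma^2\kappa}\Big)\|\beta-b\|_2^2 .
\]
A \emph{round} started at $b$ builds the tree of descendants of $b$ to depth $m$ and selects one of its nodes $\hat b$.

Suppose that no node is good. Then $e^*\le\sqrt\kappa\,(1-\nu_0^2/(C_\gamma^2\kappa))^{m/2}\err(b)$. Also $\eps\sigma<e^*$, so~\eqref{eq:select} gives $\err(\hat b)=O_\gamma(e^*)$. For a suitable $m=O_\gamma(\kappa\nu_0^{-2}\log2\kappa)$, we obtain $\err(\hat b)\le\err(b)/2$.

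\paragraph{The full procedure.}
Start with $\mathcal A=\{i:\|X_i'\|_2\le\sqrt{2nd}\}$, which contains $\G$. Let $N$ be a sufficiently large multiple of $\log(2nd\kappa/\eps)$. Repeat the following until $\mathcal A$ is empty.
\begin{enumerate}
\item Let $b_0$ be a least-squares fit to the points indexed by $\mathcal A$.
\item Run $N$ consecutive rounds from $b_0$, using the whole sample. Let $b_1$ be the result.
\item Remove from $\mathcal A$ an index that maximizes $|y_i'-b_1\cdot X_i'|$.
\end{enumerate}
The list consists of all nodes of all the trees. The single output is selected from this list. By~\eqref{eq:select}, it suffices to show that the list contains a good vector.

Suppose that it does not. We show that $\G\subseteq\mathcal A$ is preserved, which is impossible because $\mathcal A$ becomes empty. Assume $\G\subseteq\mathcal A$ and let $M=\max_{i\in\mathcal A}|y_i'-\beta\cdot X_i'|$. Least squares is an orthogonal projection, so $\sum_{i\in\mathcal A}((b_0-\beta)\cdot X_i')^2\le nM^2$. By Lemma~\ref{lem:conseq}(d), $\err(b_0)\le7M$. Hence
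\[
\eps\sigma<\err(b_1)\le7M\cdot2^{-N}.
\]
In particular $M>0$. By the choice of $N$, we get $|(b_1-\beta)\cdot X_i'|\le M/4$ for $i\in\mathcal A$, and $|y_i-\beta\cdot X_i|\le M/4$ for $i\in\G$. So the residuals of $b_1$ are at most $M/2$ in absolute value on $\G$, while the largest one on $\mathcal A$ is at least $3M/4$. The removed index is therefore not in $\G$. \qed

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

Fix $b$ with $\rho(b)>\rho_0$. Write $s=s(b)$, $Z=(y-b\cdot X)/s$ and $\xi=1-1/\kappa$. Let
\[
g=\E[ZX]=\Sigma(\beta-b)/s,\qquad F=R/\sqrt\kappa\ge\eps\sqrt L .
\]
Note that $\|g\|_2\le1$. We will prove that
\begin{equation}\label{eq:grad}
\|\hat g-g\|_2\le(1+7\eta)F .
\end{equation}
This suffices. Indeed, $\rho_0=(1+8\eta)R<1$ and $\|\beta-b\|_2\le\sqrt\kappa\,\err(b)$. So~\eqref{eq:grad} gives $\|\hat g\|_2\le2$ and
\[
\hat g\cdot(\beta-b)\ge\err(b)\big(\rho(b)-(1+7\eta)R\big)\ge\eta R\,\err(b)\ge\eta\eps^2s .
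\]

By Lemma~\ref{lem:conseq}(a) and Sheppard's formula, each coordinate of $\hat g-g$ in $V$ is $O(\eps)$. Thus $\|\Pi_V(\hat g-g)\|_2=O(\sqrt K\eps)=o(F)$. It remains to treat $V^\perp$, and we may assume $d>K$.

\paragraph{The clean sample.}
For $i\in\G$, the number $\psi_i$ is the value at the $i$-th point of $\psi:=\psi_{\theta'}(Z)$, where $\theta'=\theta\hat s/s$. Since $\hat s/s=1+O(\eps)$, we have $\psi_{\theta'}=(1+O(\eps))\psi_\theta$ pointwise. Hence $\mu_j':=\mu_j(\theta')=(1+O(\eps))\mu_j(\theta)$ for $j=1,2$.

Let $t=u\cdot X$ for a unit vector $u$. Then $t-(u\cdot g)Z$ is independent of $Z$. Also $\E[\psi^2Z^2]\ge\E\psi^2$, because both $\psi^2$ and $Z^2$ are nondecreasing in $|Z|$. Therefore
\begin{equation}\label{eq:pop}
\E[\psi t]=\mu_1'\,u\cdot g,\qquad
\E[\psi^2t^2]\ge\mu_2'/\kappa,\qquad
\E[\psi^2t^2]\le\mu_2'\ \text{ if }u\perp g .
\end{equation}
We have $\E(t^2-L)_+\le\int_L^\infty e^{-x/2}dx=2\eps$. By Lemma~\ref{lem:conseq}(c), $\E_S(t^2-L)_+\le\eta\eps L$ for small $\eps$. Now clip $t$ to $[-\sqrt L,\sqrt L]$, apply Lemma~\ref{lem:conseq}(b), and use $(|t|-\sqrt L)_+\le(t^2-L)_+/(2\sqrt L)$. This gives
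\begin{equation}\label{eq:emp}
|\E_S[\psi t]-\E[\psi t]|\le2\eta\eps\sqrt L,\qquad
|\E_S[\psi^2t^2]-\E[\psi^2t^2]|\le2\eta\eps L .
\end{equation}

\paragraph{The filter.}
We have $\Pr[\chi_K^2>Kx]\le2^{K/2}e^{-Kx/4}$ and $K\eta\ge4$. So $\E f_w=O_K(\eps^2)\le\eps$, whatever the subspace. By Lemma~\ref{lem:conseq}(c), $\E_Sf_w\le\eps+(1+\eta L)\eta\eps/2\le\eta^2\eps L$. Thus Lemma~\ref{lem:filter} applies with $\omega=\eta$.

Let $c_i=1-w_i\mathbf 1\{i\in\G\}$ be the weight that the $i$-th clean point has lost. The mean of the $c_i$ is at most $(1+2\eta)\eps$. Using $t^2\le L+(t^2-L)_+$ and then Cauchy--Schwarz, we get
\begin{equation}\label{eq:lost}
\E_S[c\,t^2]\le(1+3\eta)\eps L,\qquad \E_S[c\,|t|]\le(1+3\eta)\eps\sqrt L .
\end{equation}

\paragraph{The outliers.}
Write $\frac1n\sum_iw_i\psi_i^2X_i'X_i'^T=A_{\rm in}+A_{\rm out}$, according to whether $i\in\G$. The stopping rule of the filter gives
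\[
\mathrm{tr}(\Pi_VA_{\rm out})\le K(\eps\cdot\eta L+\zeta)=2K\eta\eps L .
\]
The space $V\cap g^\perp$ has dimension at least $K/2$. It therefore contains a unit vector $v$ with $v^TA_{\rm out}v\le4\eta\eps L$. By~\eqref{eq:pop} and~\eqref{eq:emp}, $v^TA_{\rm in}v\le\mu_2'+2\eta\eps L$. As $V$ is a top eigenspace, every unit $u\perp V$ satisfies
\[
u^T(A_{\rm in}+A_{\rm out})u\le\mu_2'+6\eta\eps L .
\]
On the other hand, \eqref{eq:pop}--\eqref{eq:lost} give $u^TA_{\rm in}u\ge\mu_2'/\kappa-(1+5\eta)\eps L$. Subtracting,
\[
u^TA_{\rm out}u\le\xi\mu_2'+(1+11\eta)\eps L .
\]
We now apply Cauchy--Schwarz to the outliers and \eqref{eq:pop}--\eqref{eq:lost} to the clean points. For unit $u\perp V$,
\begin{align*}
\Big|\frac1n\sum_iw_i\psi_i\,u\cdot X_i'-\mu_1'\,u\cdot g\Big|
&\le(1+5\eta)\eps\sqrt L+\sqrt{\eps\xi\mu_2'+(1+11\eta)\eps^2L}\\
&\le(1+6\eta)\,\eps\sqrt L\,\Big(1+\sqrt{1+\xi\mu_2'/(\eps L)}\Big).
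\end{align*}
Divide by $\mu_1(\theta)$ and recall the choice of $\theta$. We obtain
\[
\|\Pi_{V^\perp}(\hat g-g)\|_2\le(1+6\eta)(1+O(\eps))F+O(\eps).
\]
Together with the bound on $V$, this proves~\eqref{eq:grad} for small $\eps$. \qed

\section{Moment Correction and Stability of the Error Curve}\label{app:curve}

We need the following form of Gaussian quadrature.

\begin{fact}\label{fact:quad}
Let $u_0=1,u_1,\dots,u_{2k+1}$ be real numbers. Let $A=(u_{i+j})_{i,j=0}^k$ and $A'=(u_{i+j+1})_{i,j=0}^k$. If $A\succ0$, there is a distribution with moments $u_1,\dots,u_{2k+1}$ that is supported on $\{|x|\le\|A^{-1}\|_2\|A'\|_2\}$. It depends continuously on the $u_j$.
\end{fact}
\begin{proof}
Take the spectral measure of $Y=A^{-1/2}A'A^{-1/2}$ at the unit vector $A^{1/2}e_0$. Since $A'e_i=Ae_{i+1}$ for $i<k$, we have $Y^iA^{1/2}e_0=A^{1/2}e_i$ for $i\le k$. So the moment of order $i+j$ is $A_{ij}$, and that of order $2k+1$ is $A'_{kk}$.
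\end{proof}

\begin{lemma}\label{lem:correct}
There is $c_k>0$ such that the following holds for $\eta\in(0,1)$. Suppose that almost surely $|\E[h_j(T)\mid Z]|\le c_k\eta$ for $1\le j<2k$, and $\E[h_{2k}(T)\mid Z]\le c_k\eta$. Then, on an enlarged probability space, there is a variable $U$ with
\[
\Pr[U\ne T]\le2\eta,\qquad|U|\le C_{k,\eta},\qquad\E[h_j(U)\mid Z]=0\ \text{ for }1\le j\le2k+1 .
\]
\end{lemma}
\begin{proof}
Let $\nu=c_k\eta$, $m_j=\E G^j$ and $\bar T=T\mathbf 1\{|T|\le1/\nu\}$. Since $\E[T^{2k}\mid Z]=O_k(1)$, we have $\Pr[\bar T\ne T]\le\eta$, and the truncation changes the conditional moments of order below $2k$ by $O_k(\nu)$. So the numbers $\bar m_j=\E[\bar T^j\mid Z]$ satisfy
\[
|\bar m_j-m_j|=O_k(\nu)\ \ (j<2k),\qquad0\le\bar m_{2k}\le m_{2k}+O_k(\nu),\qquad|\bar m_{2k+1}|=O_k(1/\nu).
\]
Put $u_j=(m_j-(1-\eta)\bar m_j)/\eta$. These numbers are bounded in terms of $k$ and $\eta$. We have $u_0=1$, $|u_j-m_j|=O_k(c_k)$ for $j<2k$, and $u_{2k}\ge m_{2k}-O_k(c_k)$. The matrix $(m_{i+j})_{i,j=0}^k$ is positive definite, and $u_{2k}$ occurs only on the diagonal of $A$. Hence $A\succeq\Omega_k(1)I$ if $c_k$ is small.

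Let $U=\bar T$ with probability $1-\eta$, independently of everything else. Otherwise, draw $U$ from the distribution of Fact~\ref{fact:quad}. Then $\E[U^j\mid Z]=m_j$ for $j\le2k+1$.
\end{proof}

The next lemma lets us pass from an empirical distribution to total variation distance.

\begin{lemma}\label{lem:stable}
Write $\Phi=\Phi_{k,\kappa}$ and $\M=\M_{k,\kappa}$.
\begin{itemize}
\item[(a)] $\Phi$ is nondecreasing, and $\rho_k(\eps,\kappa)\ge\eps$ for $\eps\le1/2$.
\item[(b)] For every $\eta>0$ there is $h>0$, depending only on $\eta$, $k$ and an upper bound for $\kappa$, with the following property. If $(T,Z)\sim P_\rho$ is coupled with a pair $(T',Z')$ whose law is in $\M$, then
\[
\Phi(\rho)\le\Pr\big[|T-T'|+|Z-Z'|>h\big]+\eta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $\vartheta\in[0,1)$, consider the random map $(t,z)\mapsto\vartheta(t,z)+\sqrt{1-\vartheta^2}\,(G_1,G_2)$, where $G_1,G_2$ are independent standard normals. It sends $P_\rho$ to $P_{\vartheta^2\rho}$. It sends $\M$ into $\M$, replacing $\lambda$ by $\vartheta^2\lambda+1-\vartheta^2$. This proves monotonicity. Also $P_0\in\M$, and Pinsker's inequality gives $\dtv(P_\eps,P_0)<\eps$. So (a) holds.

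The images of two points at distance at most $h$ are within $h/\sqrt{1-\vartheta^2}$ in total variation. In the setting of (b), it follows that
\[
\Phi(\vartheta^2\rho)\le\Pr\big[|T-T'|+|Z-Z'|>h\big]+h/\sqrt{1-\vartheta^2}.
\]
It therefore suffices to show that $\Phi$ is uniformly continuous, with a modulus depending only on $k$ and a bound for $\kappa$. Away from $\rho=1$, this follows from $|\Phi(\rho)-\Phi(\rho')|\le\dtv(P_\rho,P_{\rho'})$. By monotonicity, it remains to show that $\Phi(1)\le\Phi(\rho)+4\eta$ for $\rho$ near $1$.

Let $Q\in\M$ have parameter $\lambda$. Couple $(T,Z)\sim P_\rho$ optimally with $(T',Z')\sim Q$. Choose $a$ with $\Pr[|G|>a]\le\eta$, and for $h'\in(0,1)$ let
\[
\mathcal E=\{(T,Z)=(T',Z'),\ |Z|\le a,\ |T-Z|\le h'\}.
\]
Put $T''=Z$ on $\mathcal E$, and $T''=T'$ elsewhere. For $j\le2k$, the variables $h_j(T''/\sqrt\lambda)$ and $h_j(T'/\sqrt\lambda)$ differ by at most $C_{k,\kappa,a}h'$ pointwise. So for small $h'$, Lemma~\ref{lem:correct} applies to $(T''/\sqrt\lambda,Z')$. It yields a pair with law in $\M$ that equals $(Z,Z)\sim P_1$ with probability at least $\Pr[\mathcal E]-2\eta$. Finally, $\Pr[\mathcal E]\ge1-\dtv(P_\rho,Q)-2\eta$ once $2(1-\rho)\le\eta h'^2$.
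\end{proof}

\section{Proofs of Propositions~\ref{prop:cert} and~\ref{prop:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:cert} for $k=1$}

Take $\widehat\Sigma=I$. If $d\le K$, return $w\equiv1$ and $V=\R^d$. Otherwise, for weights $w$, let $V_0$ be the span of $K$ top eigenvectors of $\sum_{i\in\mathcal I}w_iX_i'X_i'^T$. Let $f_w(X)=(\|\Pi_{V_0}X\|_2^2/K-1)_+$. By Lemma~\ref{lem:conseq}(c), $\E_Sf_w\le\sqrt{2/K}+2\delta$, which is at most $\nu^2$ for suitable $K$ and $\delta$. Apply Lemma~\ref{lem:filter} with $\omega=\zeta=\nu$. This gives (i).

Let $V$ be spanned by $V_0$ and $\sum_{i\in\mathcal I}w_iX_i'$. For unit $u\perp V$, the sum in (ii) vanishes for $j=1$. For $j=2$, recall that $h_2(x)=(x^2-1)/\sqrt2$, and note that
\[
\frac1n\sum_{i\in\mathcal I}w_i\big((u\cdot X_i')^2-1\big)\le\frac1n\sum_{i\in\mathcal I}w_i\Big(\frac{\|\Pi_{V_0}X_i'\|_2^2}{K}-1\Big)\le\nu .
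\]
This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:cert} for $k\ge2$}

Here $C_1$ and $C_2$ depend only on $k,\eps,\kappa$. We use robust mean estimation under bounded covariance.

\begin{fact}[\cite{ZJS22}]\label{fact:mean}
Let $\eps<1/2$. Suppose that $n$ given vectors include a subset of at least $(1-\eps)n$ whose empirical covariance has operator norm at most $1$. A polynomial-time algorithm finds a point within Euclidean distance $C_\eps$ of the mean of that subset.
\end{fact}

\paragraph{A rough covariance estimate.}
If $\|A\|_F=1$, then $\E\langle A,XX^T-\Sigma\rangle^2\le2$. By regularity, the average of this square over $\G$ is at most $8$. So Fact~\ref{fact:mean}, applied to the matrices $X_i'X_i'^T/\sqrt8$, estimates $\Sigma$ within $O_\eps(1)$ in Frobenius norm. Let $\widehat\Sigma$ be the projection of this estimate onto the convex set $\{A:\kappa^{-1}I\preceq A\preceq I\}$. The population law of $\tilde X=\widehat\Sigma^{-1/2}X$ is then $\N(0,I+E)$, with $\|E\|_F=O_\eps(\kappa)$.

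The tensor $\E H_j(\tilde X)$ vanishes for odd $j$. For $j=2m$, it is $\frac{\sqrt{(2m)!}}{2^mm!}$ times the symmetrization of $E^{\otimes m}$, so its norm is at most $\|E\|_F^m$. Let $P$ have degree at most $2k$. Expand $P^2$ in Hermite tensors, and use Cauchy--Schwarz and hypercontractivity. This gives
\begin{equation}\label{eq:compare}
\E P(\tilde X)^2\le\Big(\sum_{m\le2k}\|E\|_F^{2m}\Big)^{1/2}\big(\E_{\N(0,I)}P^4\big)^{1/2}\le C_1\,\E_{\N(0,I)}P^2 .
\end{equation}

\paragraph{The scores are small on the clean sample.}
Let $1\le j\le2k$. Let $(a_l)$ and $(b_l)$ be orthonormal families of at most $K$ tensors, of orders $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$. Consider
\begin{equation}\label{eq:score}
f(X)=\frac1K\sum_l\langle a_l\otimes b_l,H_j(\tilde X)\rangle .
\end{equation}
By~\eqref{eq:compare}, $\E f^2\le C_1/K$. To control the tail of $f$ on the sample, we dominate it by squares of polynomials of degree at most $k$.

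The functions $e_u(x)=e^{u\cdot x-\|u\|_2^2/2}$ satisfy
\[
e_{u+v}=e^{-u\cdot v}e_ue_v=\sum_{r\ge0}\frac{(-1)^r}{r!}\langle\nabla^re_u,\nabla^re_v\rangle .
\]
Let $P=\langle a_l,H_{\lceil j/2\rceil}\rangle$ and $P'=\langle b_l,H_{\lfloor j/2\rfloor}\rangle$. Comparing the homogeneous parts in $u$ and $v$ gives
\[
\binom{j}{\lfloor j/2\rfloor}^{1/2}\langle a_l\otimes b_l,H_j\rangle=\sum_{r\ge0}\frac{(-1)^r}{r!}\langle\nabla^rP,\nabla^rP'\rangle .
\]
Hence $|\langle a_l\otimes b_l,H_j\rangle|\le\sum_r(\|\nabla^rP\|_F^2+\|\nabla^rP'\|_F^2)/r!$. Under $\N(0,I)$ we have $\E\|\nabla^rP\|_F^2\le k^r$, and likewise for $P'$, so the right side has mean at most $2e^k$.

By~\eqref{eq:compare}, $|f|$ is therefore at most $C_2=2e^kC_1$ times a convex combination of squares $P(X)^2$ with $\deg P\le k$ and $\E P^2=1$. Each such square has $\E(P^2-M)_+\le\E P^4/M\le9^k/M$. Split $|f|$ at the level $C_2M$. By convexity and Lemma~\ref{lem:conseq}(b,c),
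\[
\E_S|f|\le\sqrt{C_1/K}+C_2M\delta+C_2\big(9^k/M+(1+M)\delta\big).
\]
Choose $M$ and $K$ large, and then $\delta$ small. Then $\E_S|f|\le\nu^2/(4k)$ for every $f$ of the form~\eqref{eq:score}.

\paragraph{Filtering.}
For weights $w$ and $1\le j\le2k$, view the tensor $A_j=\frac1n\sum_{i\in\mathcal I}w_iH_j(\tilde X_i')$ as a $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$ matrix. Let $f_j$ be the function~\eqref{eq:score} built from its top $K$ singular pairs $(a_l,b_l)$, or from all of them if there are fewer. Apply Lemma~\ref{lem:filter} with $f_w=\sum_j|f_j|$, $\omega=\nu$ and $\zeta=\nu/2$. This gives (i).

For the final weights, the top $K$ singular values of $A_j$ sum to $\frac Kn\sum_{i\in\mathcal I}w_if_j(X_i')\le K\zeta$. So every other singular value is at most $\zeta$.

For each $j$ and $l$, view $a_l$ as a matrix with $d$ rows, and take its top $K^2$ left singular vectors (all of them if there are fewer). Let $\tilde V$ be the span of all these vectors, so that $\dim\tilde V\le2kK^3$. Since $\|a_l\|_F=1$, a unit vector $\tilde u\perp\tilde V$ has $|\langle a_l,\tilde u^{\otimes\lceil j/2\rceil}\rangle|\le1/K$. Therefore
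\[
|\langle A_j,\tilde u^{\otimes j}\rangle|\le K\zeta/K+\zeta=\nu .
\]
Taking $V=\widehat\Sigma^{1/2}\tilde V$ and $\tilde u=\widehat\Sigma^{1/2}u$ gives (ii). \qed

\subsection{Proof of Proposition~\ref{prop:main}}

Let $0<\eta\le\gamma\eps/10$, and take $h$ from Lemma~\ref{lem:stable}(b). Choose $a$ with $\Pr[|G|>a]\le\eta/4$, and let $J=\lceil2(8a/h+2)/\eta\rceil$. Let $\nu$ be small in terms of $J,h,\eta,k,\kappa$. Take $K,\delta,D_0$ from Proposition~\ref{prop:cert}. We may decrease $\delta$ further in terms of $a,h,\eta$.

Fix $b$ with $\rho=\rho(b)>\rho_k(\eps',\kappa)$, so that $\Phi_{k,\kappa}(\rho)\ge\eps'$. Let $u=(\beta-b)/\|\beta-b\|_2$. We claim that $\|\Pi_Wu\|_2>\nu$. Since $\|\beta-b\|_2\ge\err(b)\ge\eps s(b)$, the claim proves the proposition with $D=2JD_0$ and $\nu_0=\nu\eps/\sqrt{JD_0}$.

Suppose that the claim fails. Let $u'=\Pi_{W^\perp}u$ and $\lambda=\|u'\|_{\widehat\Sigma}^2/\|u'\|_\Sigma^2\in[1/\kappa,\kappa]$.

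\paragraph{A pair with law in $\M_{k,\kappa}$.}
Draw $i$ uniformly from $[n]$. Let $\mathcal I$ be its group, and let $w_i$ be its weight in the run for that group. Let $Z'$ be the smallest observed residual in $\mathcal I$, divided by $s(b)$. With probability $w_i$, put $T'=u'\cdot X_i'/\|u'\|_\Sigma$. Otherwise, draw $T'$ afresh from $\N(0,\lambda)$. For $j\ge1$,
\[
\E\big[h_j(T'/\sqrt\lambda)\mid\mathcal I\big]=\frac1{|\mathcal I|}\sum_{l\in\mathcal I}w_l\,h_j\big(u'\cdot X_l'/\|u'\|_{\widehat\Sigma}\big).
\]
By Proposition~\ref{prop:cert}(ii), the pair $(T'/\sqrt\lambda,Z')$ satisfies the hypotheses of Lemma~\ref{lem:correct} once $2J\nu\le c_k\eta$. So there is $T''$ such that $\Pr[T''\ne T']\le2\eta$ and the law of $(T'',Z')$ is in $\M_{k,\kappa}$.

\paragraph{Coupling it with $P_\rho$.}
For the clean point with index $i$, let $T_i=u\cdot X_i/\|u\|_\Sigma$ and $Z_i=(y_i-b\cdot X_i)/s(b)$. The population law of these two linear forms is $P_\rho$. Cut $[-a,a]^2$ into squares of side at most $h/8$. By regularity, the empirical and population masses of each square differ by at most $\delta$. For small $\delta$, we can thus couple $i$ with $(T,Z)\sim P_\rho$ so that $(T,Z)$ and $(T_i,Z_i)$ lie in the same square with probability at least $1-\eta$.

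We have $|T-T''|+|Z-Z'|\le h$ unless one of the following events occurs.
\begin{enumerate}
\item $i\notin\G$. This has probability at most $\eps$.
\item $i\in\G$ and $T'$ was drawn afresh. This has probability at most $J\nu\le\eta$.
\item $T''\ne T'$. This has probability at most $2\eta$.
\item $(T,Z)$ and $(T_i,Z_i)$ are not in the same square. This has probability at most $\eta$.
\item The residuals of $\mathcal I$, divided by $s(b)$, span an interval that is longer than $h/4$ and meets $[-a,a]$. The intervals of different groups have disjoint interiors, so at most $8a/h+2$ groups are of this kind. The probability is at most $\eta$.
\item $|u'\cdot X_i/\|u'\|_\Sigma-T_i|>h/4$. This difference is a linear form of variance at most $4\kappa\nu^2$. By condition (ii) of regularity and Markov's inequality, the probability is at most $\eta$ for small $\nu$.
\end{enumerate}
Lemma~\ref{lem:stable}(b) gives $\Phi_{k,\kappa}(\rho)\le\eps+7\eta<\eps'$, a contradiction. \qed

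\section{Proof of Proposition~\ref{prop:asym}}\label{app:asym}

\subsection{The Case $k=1$}

Put $\xi=1-1/\kappa$ and $x=\xi/(\eps L)$. Then
\[
R/\sqrt\kappa=\min_\theta\big(\eps\sqrt L+\sqrt{\eps^2L+\eps\xi\mu_2(\theta)}\big)/\mu_1(\theta).
\]
Hence, for fixed $a\ge1$ and small $\eps$,
\begin{equation}\label{eq:scale}
\sqrt a\,R(\eps,\kappa)\le R(a\eps,\kappa)\le a\,R(\eps,\kappa).
\end{equation}
We work with $t=T/\sqrt\kappa$. Membership in $\M_{1,\kappa}$ then means that $\E[t\mid Z]=0$ and $\E[t^2\mid Z]\le1$. Under $P=P_\rho$, the law of $t$ given $Z=z$ is $\N(\mu z,s^2)$, where $\mu=\rho/\sqrt\kappa$ and $s^2=(1-\rho^2)/\kappa\le1-\xi$.

\paragraph{Upper bound on $\rho_1$.}
Suppose that $Q=P-D+A\in\M_{1,\kappa}$, where $D\le P$ and $A$ are measures of mass at most $\eps$. Let $\psi=\psi_\theta(Z)$. We have $\int t^2dD\le\eps L+\E_P(t^2-L)_+\le\eps(L+2)$. Also $\E_Q[\psi^2t^2]\le\E_Q\psi^2\le\mu_2(\theta)+\eps$, and $\E_P[\psi^2t^2]\ge\mu_2(\theta)/\kappa$ as in~\eqref{eq:pop}. So $\int\psi^2t^2dA\le\xi\mu_2(\theta)+\eps(L+3)$. Since $\E_Q[\psi t]=0$, Cauchy--Schwarz gives
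\[
\mu\,\mu_1(\theta)=\int\psi t\,d(D-A)\le\eps\sqrt{L+3}+\sqrt{\eps^2(L+3)+\eps\xi\mu_2(\theta)} .
\]
Optimizing over $\theta$ gives $\rho_1(\eps,\kappa)\le\sqrt{1+3/L}\,R(\eps,\kappa)$.

\paragraph{Lower bound on $\rho_1$.}
If we delete mass $m_-$ from $P$, add mass $m_+$ and normalize, the result is within $\max\{m_-,m_+\}$ of $P$ in total variation. We modify each conditional law so that its first moment is $0$ and its second moment is at most its total mass.

First let $\kappa>1$, and add mass $\mu^2z^2/\xi$ at the point $-\xi/(\mu z)$. The first moment becomes $0$. The second becomes $s^2+\mu^2z^2+\xi\le1+\mu^2z^2/\xi$. The added mass has mean $\mu^2/\xi$, so for all $\rho\in[0,1]$,
\begin{equation}\label{eq:add}
\Phi_{1,\kappa}(\rho)\le\rho^2/(\kappa-1).
\end{equation}

Fix $\eta\in(0,1)$ and let $\rho=\min\{1,(1-\eta)R\}$. By~\eqref{eq:scale}, it suffices to show that $\Phi_{1,\kappa}(\rho)\le(1+\eta)\eps$ for small $\eps$. If $x$ exceeds a suitable $x_0(\eta)$, then $(1-\eta)R\le\sqrt{\eps(\kappa-1)}$ and~\eqref{eq:add} applies. So assume $x\le x_0$. Then $\rho=o(1)$, $s=1-o(1)$, and $\mu=\eps\ell\,\Psi(x)$, where $\ell=(1-\eta)\sqrt L$.

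We claim that there are even functions $a_-,a_+\ge0$ with $\E a_\pm(G)=1$ and
\begin{equation}\label{eq:budget}
a_+\le x+a_-,\qquad a_-+\sqrt{a_+(x+a_-)}=\Psi(x)|z| .
\end{equation}
For $x=0$, take $a_\pm=|z|/\E|G|$. For $x>0$, the intermediate value theorem gives $\theta>0$ with
\[
x\,\E(|G|-\theta)_+/\theta=1+r,\qquad\text{where }r=\sqrt{1+x\mu_2(\theta)}.
\]
Put $a_-=(|z|-\theta)_+/\E(|G|-\theta)_+$ and $a_+=\psi_\theta^2\,(x+a_-)/r^2$. Both have mean $1$. Checking $|z|\le\theta$ and $|z|>\theta$ separately gives $a_-+\sqrt{a_+(x+a_-)}=\frac{x}{\theta r}|z|$. Multiply this identity by $|\psi_{\theta'}|$, take expectations and use Cauchy--Schwarz. We get $\frac{x}{\theta r}\mu_1(\theta')\le1+\sqrt{1+x\mu_2(\theta')}$ for all $\theta'\ge0$, with equality at $\theta'=\theta$. Hence $\frac x{\theta r}=\Psi(x)$, which proves the claim.

Now delete all the mass with $|z|>L$, which is $o(\eps)$. For $0<z\le L$, make the following two changes, and treat $z<0$ symmetrically.
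\begin{itemize}
\item From $[\ell,\infty)$, delete a measure with first moment $\eps\ell a_-$. This is possible because this half-line has mass at least $\eps^{(1-\eta)^2+o(1)}$, while $a_-\le\Psi(x_0)L$. The deleted mass is at most $\eps a_-$, and its second moment is at least $\eps\ell^2a_-$.
\item Add mass $(1+\eta)\eps a_+$ at the point $-\frac{\ell}{1+\eta}\sqrt{(x+a_-)/a_+}$.
\end{itemize}
By~\eqref{eq:budget}, the first moment becomes $\mu z-\eps\ell\Psi(x)z=0$. For the second moment, note that $\eps\ell^2x\le\xi$ and $\mu^2z^2\le\mu z\le2\eps\ell(x+a_-)$. So the second moment is at most
\[
1-\xi+\mu^2z^2-\eps\ell^2a_-+\frac{\eps\ell^2(x+a_-)}{1+\eta}
\le1-\Big(\frac{\eta\ell^2}{1+\eta}-2\ell\Big)\eps(x+a_-)\le1-\eps a_- ,
\]
which is at most the total mass. Altogether we deleted at most $\eps+o(\eps)$ and added at most $(1+\eta)\eps$. \qed

\subsection{The Case $\kappa=1$}

Let $q$ range over the polynomials of degree at most $2k$, with a fixed norm $\|q\|$. Let $\ell=\Theta(\sqrt L)$ and $\rho=O(\eps\ell)$. Under $P_\rho$ we have $\E[h_j(T)\mid Z=z]=\rho^jh_j(z)$. The coefficient of $h_1$ in $q(\cdot/\ell)$ is $\E q'(G/\ell)/\ell$. Since $\rho^2=o(\eps)$ and $\rho/\ell^2=o(\eps)$, it follows that
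\begin{equation}\label{eq:expand}
\E[q(T/\ell)\mid Z=z]=\E q(G/\ell)+\frac{\rho z}{\ell}\,q'(0)+o(\eps)(1+z^{2k})\|q\| .
\end{equation}
We show that $\rho_k(\eps,1)\sim\rho^*$, where $\rho^*=\eps\sqrt L/(M_k\E|G|)=\eps\sqrt{\pi\ln(1/\eps)}/M_k$. Fix a small $\eta>0$.

\paragraph{Upper bound.}
Let $q$ attain $M_k$, and take $\ell=\sqrt L$ and $\rho=(1+\eta)\rho^*$. Put $Y=q(T/\ell)$ if $Z\ge0$, and $Y=q(-T/\ell)$ otherwise. The coefficient of degree $2k$ in $q$ is nonnegative, so $\E_QY\le\E q(G/\ell)$ for $Q\in\M_{k,1}$. By~\eqref{eq:expand},
\[
\E_{P_\rho}Y=\E q(G/\ell)+(1+\eta+o(1))\eps .
\]
Moreover, $\E_{P_\rho}(Y-1)_+=O(\E[(G/\ell)^{2k}\mathbf 1\{|G|>\ell\}])=o(\eps)$. The test function $\min\{1,Y\}\in[0,1]$ thus shows that $\Phi_{k,1}(\rho)>\eps$. By monotonicity, $\rho_k(\eps,1)\le\rho$.

\paragraph{Lower bound.}
Consider the functionals $q\mapsto\int q\,dD-\int q\,dA$, where $D$ is a measure on $[-1,1]$ with bounded density and mass at most $M_k$, and $A$ is a finite measure with compact support. They form a convex set. Its closure contains $q\mapsto q'(0)$. Otherwise, a separating polynomial would be nonnegative on $\R$ and satisfy $q'(0)>M_k\max_{[-1,1]}q$, contrary to the definition of $M_k$. Fix $D$ and $A$ whose functional is within $\eta$ of $q\mapsto q'(0)$.

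Take $\ell=(1-\eta)\sqrt L$. For $0\le z\le L$, add $\frac{\rho z}\ell(A-D)$ to the conditional law of $T/\ell$. By~\eqref{eq:expand}, the integral of $q$ now differs from $\E q(G/\ell)$ by a functional of norm at most $\eta\rho z/\ell+o(\eps)(1+z^{2k})$. Cancel this functional with a signed polynomial density on $[-1,1]$, bounded by $O_k(1)$ times that norm.

The negative part of the total change is supported on $[-1,1]$ and has density $O(\eps L^{2k})$. The conditional density of $T/\ell$ there is at least $\eps^{(1-\eta)^2+o(1)}$. So the result is a probability distribution with the first $2k$ moments of $G/\ell$. Treat $z<0$ symmetrically, and for $|z|>L$ use the law of $G/\ell$. We obtain
\[
\Phi_{k,1}(\rho)\le\frac{\rho\,\E|G|}{\ell}\big(M_k+O_k(\eta)\big)+o(\eps).
\]
Hence $\rho_k(\eps,1)\ge(1-O_k(\eta))\rho^*$.

\paragraph{The value of $M_k$.}
The odd part of an admissible $q$ has degree at most $2k-1$ and is bounded by $1/2$ on $[-1,1]$. Bernstein's inequality for polynomials gives $M_k\le k-1/2$. For $k=1$, this is attained by $(1+x)^2/4$.

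For the lower bound, let $\mathsf T_k$ be the Chebyshev polynomial, $a=\sin(\pi/(4k))$, and $q(x)=\mathsf T_k(a\pm(1-a)x)^2$. This polynomial is admissible. Since $2\mathsf T_k^2=1+\mathsf T_{2k}$ and $|\mathsf T_{2k}'(a)|\ge2k$, one choice of sign gives $q'(0)\ge k(1-a)\ge k-\pi/4$. \qed

\section{Proofs of Lemmas~\ref{lem:generic} and~\ref{lem:huber}: Statistical Query Lower Bounds}\label{app:sq}

\subsection{Proof of Lemma~\ref{lem:generic}}

Let $Q_0$ be the product of $\N(0,\lambda_0I)$ and the law of $y$ under $Q_v$. Since $\chi(1)<\infty$, the density $D_v=dQ_v/dQ_0$ has the expansion
\[
D_v=1+\sum_{j\ge1}(1-s^2)^{j/2}\,\E[h_j(U)\mid Z=y]\;h_j(v\cdot X/\sqrt{\lambda_0})
\]
in $L^2(Q_0)$. Hence $\langle D_v-1,D_{v'}-1\rangle=\chi(v\cdot v')$, and $\|\E_v(D_v-1)^{\otimes j}\|^2=\E\,\chi(v\cdot v')^j$. Put $N=(d/p)^{k+1}/(32\Lambda)$.

\paragraph{Statistical queries.}
Fix a query $\phi$. Let $a_v=\E_{Q_v}\phi$, $a_0=\E_{Q_0}\phi$ and $\varsigma^2=\mathrm{Var}_{Q_0}(\phi)$. By Cauchy--Schwarz,
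\[
\E_v(a_v-a_0)^p=\big\langle\E_v(D_v-1)^{\otimes p},(\phi-a_0)^{\otimes p}\big\rangle\le\|\chi\|_p^{p/2}\,\varsigma^p .
\]
If $a_0$ is not a valid answer of $\mathrm{VSTAT}(N)$ for $Q_v$, then
\[
\varsigma^2\le a_0(1-a_0)\le a_v(1-a_v)+|a_v-a_0|<2N(a_v-a_0)^2 .
\]
By Markov's inequality, this happens with probability at most $(2N\|\chi\|_p)^{p/2}\le4^{-p}$.

Let the oracle answer $a_0$ whenever this is valid, and $a_v$ otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $a_0$. This run does not depend on $v$. It coincides with the actual run except with probability $2^{-p}$.

Let $b$ be an output of this run, and let $\alpha$ be the cosine of its Euclidean angle with $v$ (put $\alpha=0$ if $b=0$). In the inner product given by $\Sigma$, the squared cosine between $b$ and $\beta$ is $\alpha^2/(\alpha^2+\lambda(1-\alpha^2))\le\alpha^2/\lambda_0$. So $\err(b)^2\ge\rho^2(1-\alpha^2/\lambda_0)$. Also $\Pr_v[\alpha^2>4p/d]\le2e^{-2p}$. After a union bound over the outputs, the total failure probability is at most $3\cdot2^{-p}<1/4$.

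\paragraph{Low-degree tests.}
A polynomial of degree at most $p$ is a sum of functions of at most $p$ samples each. The projection of the centered likelihood ratio $\E_vD_v^{\otimes n}-1$ onto the span of such functions has squared norm
\[
\sum_{j=1}^p\binom nj\E\,\chi(v\cdot v')^j\le\sum_{j=1}^p\Big(\frac{en\Lambda j^k}{d^{k+1}}\Big)^j\le\sum_{j\ge1}\Big(\frac{e}{32p}\Big)^j\le\frac1p .
\]
Cauchy--Schwarz gives Definition~\ref{def:hard}(ii). \qed

\subsection{Proof of Lemma~\ref{lem:huber}}

Here $C$ denotes constants that depend only on $\gamma$. Note that $a^2\le\min\{1-\gamma,2\eps\}$.

\paragraph{Construction.}
For $z\in\R$, put $w=az$. We define a measure $\nu_z$ of mass $m=m(z)$ such that $(\delta_w+\nu_z)/(1+m)$ has first three moments $0,1,0$.

If $|w|>3/\sqrt\gamma$, we symmetrize, as is done in~\cite{ABCS26}. Take $\nu_z=\delta_{-w}+(2w^2-2)\delta_0$, so that $m=2w^2-1$.

Otherwise, let $m=(1+\gamma/3)w^2+\gamma\eps/3$. Let $\nu_z$ be $m$ times the law of $Y/\sqrt m$, where
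\[
\E Y=-w/\sqrt m,\qquad\E Y^2=1+m-w^2,\qquad\E Y^3=-w^3\sqrt m .
\]
These three numbers are bounded by $C$ in absolute value. The variance they prescribe is at least $1-(1+\gamma/3)^{-1}\ge\gamma/4$. By Fact~\ref{fact:quad}, such a $Y$ exists with $|Y|\le C$.

In both cases $m\le C\eps(1+z^2)$, and $\nu_z$ is supported on $\{x:x^2\le\max\{C/\eps,w^2\}\}$. From now on, $\E_z$ denotes expectation over $z\sim\N(0,1)$. Since $\E_z[w^2\mathbf 1\{|w|>3/\sqrt\gamma\}]\le\gamma\,\E_zw^4/9\le\gamma a^2/3$, we have
\[
\E_zm\le(1+2\gamma/3)a^2+\gamma\eps/3\le\eps/(1-\eps).
\]
Let $Z$ have density $(1+m(z))/(1+\E_zm)$ with respect to $\N(0,1)$. Given $Z=z$, let $U$ have law $(\delta_w+\nu_z)/(1+m)$. The law of $(U,Z)$ is at least $1/(1+\E_zm)\ge1-\eps$ times that of $(aG,G)$.

\paragraph{A pointwise bound on $\chi$.}
The coefficients of $\chi$ vanish for $j\le3$. For $j\ge4$, Cauchy--Schwarz gives
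\[
\E\big[\E[h_j(U)\mid Z]^2\big]\le2\,\E_z\,h_j(w)^2+2\,\E_z\Big[m\int h_j^2\,d\nu_z\Big].
\]
For $|\alpha|\le\alpha_1<1$, we have $\sum_{j\ge4}|\alpha|^jh_j^2\le(\alpha/\alpha_1)^4\sum_{j\ge0}\alpha_1^jh_j^2$, and we can apply~\eqref{eq:mehler}. Use $\alpha_1=\max\{|\alpha|,1/2\}$ for the first term and $\alpha_1=\max\{|\alpha|,\eps\}$ for the second. Since $a^2\le1-\gamma$, we have $\E_ze^{w^2/2}\le C$ and $\E_z[m^2e^{w^2/2}]\le C\eps^2$. For $|\alpha|<1$, this gives
\[
|\chi(\alpha)|\le\sum_{j\ge4}\E\big[\E[h_j(U)\mid Z]^2\big]|\alpha|^j\le\frac{C\alpha^4}{\eps^2}\cdot\frac{e^{C|\alpha|/\eps}}{\sqrt{1-\alpha^2}} .
\]
The middle sum equals $\chi(1)$ at $\alpha=1-s^2$, so $\chi(1)<\infty$.

\paragraph{Moments of $\chi$.}
The density of $v\cdot v'$ is at most $\sqrt d\,(1-\alpha^2)^{(d-3)/2}$. Let $1\le j\le\eps^2d$. As $j\le d/4$ and $d\ge16$, we have $(1-\alpha^2)^{(d-3-j)/2}\le e^{-d\alpha^2/4}$. Also
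\[
\frac{Cj|\alpha|}{\eps}\le\frac{d\alpha^2}{8}+\frac{2C^2j^2}{\eps^2d}\le\frac{d\alpha^2}8+2C^2j .
\]
Therefore
\[
\|\chi\|_j^j\le\Big(\frac{Ce^{2C^2}}{\eps^2}\Big)^j\sqrt d\int_\R\alpha^{4j}e^{-d\alpha^2/8}\,d\alpha\le\Big(\frac{C_\gamma\,j^2}{\eps^2d^2}\Big)^j ,
\]
as required. \qed

\end{document}
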